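\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
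\newcommand{\eps}{\varepsilon}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\arsinh}{arsinh}

\title{\textsf{Ces\`aro means of entire firmly nonexpansive mappings:
sharp growth thresholds for strong convergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bauschke and Tung (2026) constructed a firmly nonexpansive mapping on Hilbert
space with an orbit whose Ces\`aro means stay away from the unique fixed point.
By von Neumann's theorem, no linear mapping behaves in this way.

We determine how close to linear such a mapping can be. It can be a proximal
mapping that is entire of arbitrarily small exponential type, whereas type zero is
impossible. For entire mappings that fix the origin and are firmly nonexpansive on
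the unit ball, we find the critical growth of the maximum modulus $M(R)$.
The bound $\ln M(R)=O(\ln R\,(\ln\ln R)^q)$ forces strong convergence of the means
exactly when $q\le1/2$. The bound $\ln M(R)=O((\ln R)^p)$ forces a strongly
convergent subsequence of means exactly when $p\le2$; for gradient mappings, it
forces strong convergence exactly when $p\le4$. For mappings that are merely
nonexpansive on the ball, von Neumann's theorem extends to polynomials, and it
fails under every growth bound that is faster than polynomial.
\end{abstract}

\section{Introduction}

In all that follows,
\begin{equation}
\boxed{\text{$\bX$ is a real Hilbert space of infinite dimension, with closed unit ball $\bB$.}}
\end{equation}
Given a mapping $\bT$ and a starting point $\bx_1$, we write
\[
\bx_n:=\bT^{n-1}\bx_1\quad\text{and}\quad \by_n:=\frac1n\sum_{j=1}^n\bx_j
\]
for the iterates and their Ces\`aro means. The classical convergence results are these.

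\begin{fact}[Baillon, Opial, von Neumann]\label{f:classic}
{\rm (See \cite{Baillon75,Opial,vN} and \cite{BC}.)}
Let $\bT$ be a nonexpansive self-mapping of a closed convex subset of $\bX$, with
$\Fix\bT\neq\varnothing$. Then $\by_n\rightharpoonup\xb$ for some $\xb\in\Fix\bT$.
If $\bT$ is firmly nonexpansive, then $\bx_n\rightharpoonup\xb$.
If $\bT\colon\bX\to\bX$ is linear, then $\by_n\to\xb$.
\end{fact}

The means also converge strongly for odd mappings \cite{Baillon76}, and under a
weaker symmetry condition of Br\'ezis and Browder \cite{BB}, but not in general
\cite{KL}. Iterates that converge only weakly were found by Genel and
Lindenstrauss \cite{GL} for firmly nonexpansive mappings, by G\"uler \cite{Guler}
for proximal mappings, and by Hundal \cite{Hundal} for alternating projections.
The corresponding example for the means of firmly nonexpansive iterates is recent.

\begin{example}[Bauschke--Tung]\label{ex:BT}
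{\rm (See \cite{BT1}.)}
There are a firmly nonexpansive $\bT\colon\bX\to\bX$ with $\Fix\bT=\{0\}$ and a
starting point such that $\inf_n\|\by_n\|>0$. For another such mapping and starting
point, $0=\varliminf\|\by_n\|<\varlimsup\|\by_n\|$.
\end{example}

The same authors then showed that the first behaviour also occurs for alternating
projections and for proximal mappings \cite{BT2}. Strong convergence is now known
to fail for the Douglas--Rachford feasibility algorithm \cite{BLW} and for FISTA
\cite{BT3} as well.

The mappings in Example~\ref{ex:BT} come from an extension theorem that supplies no
smoothness. Those in \cite{BT2} are built from projections onto cones; being
positively homogeneous and nonlinear, they are not differentiable at the origin.
One may therefore suspect that enough regularity restores strong convergence.
We know of no earlier analytic counterexample, and of no earlier version of
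von Neumann's theorem for polynomials.
\emph{Our aim is to determine how close to linear a counterexample can be.}

Call $\bT\colon\bX\to\bX$ \emph{entire} if it extends to a holomorphic self-mapping
of the complexification $\bX_{\mathbb C}$ for which
\[
M_\bT(R):=\sup\{\|\bT\bz\|\mid \bz\in\bX_{\mathbb C},\ \|\bz\|\le R\}
\]
is finite for every $R>0$. The growth of $M_\bT$ measures the nonlinearity of $\bT$.
All $O$-estimates for $M_\bT$ and $\ln M_\bT$ are upper estimates as $R\to\infty$.
We shall see that slowly growing mappings that are nonexpansive on all of $\bX$
are affine, so we also consider the classes
\begin{align*}
\cN&:=\{\bT\mid \bT\text{ is entire, nonexpansive on $\bB$, and }\bT0=0\},\\
\cF&:=\{\bT\in\cN\mid \bT\text{ is firmly nonexpansive on }\bB\},\\
\cG&:=\{\bT\in\cF\mid \bT\text{ is a gradient}\}.
\end{align*}
Their members map $\bB$ into $\bB$, and their starting points are always taken in
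$\bB$. The class $\cG$ is the local counterpart of the proximal mappings: by
Moreau's theorem \cite[Corollaire~10.c]{Moreau}, these are precisely the
nonexpansive gradients of convex functions on $\bX$. We prove the following.

\begin{itemize}
\item[\bf R1] For every $\tau>0$, there is an entire \emph{proximal} mapping with
$M_\bT(R)=O(e^{\tau R})$ and $\Fix\bT=\{0\}$ that has an orbit whose means stay away
from $0$. Exponential type zero is impossible (Theorem~\ref{t:1}).
\item[\bf R2] In $\cF$, the bound $\ln M_\bT(R)=O(\ln R\,(\ln\ln R)^q)$ guarantees
strong convergence of the means if and only if $q\le1/2$ (Theorem~\ref{t:2}).
\item[\bf R3] In $\cF$, and also in $\cN$, the bound $\ln M_\bT(R)=O((\ln R)^p)$
guarantees a strongly convergent subsequence of the means if and only if $p\le2$
(Theorem~\ref{t:3}).
\item[\bf R4] In $\cN$, polynomial growth guarantees strong convergence of the
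means, and no faster growth bound does (Theorem~\ref{t:4}).
\item[\bf R5] In $\cG$, the bound $\ln M_\bT(R)=O((\ln R)^p)$ guarantees strong
convergence of the means if and only if $p\le4$ (Theorem~\ref{t:5}).
\end{itemize}

Section~\ref{s:motiv} describes a planar flow that motivates the examples, and
Section~\ref{s:aux} collects estimates for polynomials. In Section~\ref{s:blocks}
we approximate the vector field of the flow by entire monotone mappings, which are
assembled in Section~\ref{s:map}. Section~\ref{s:orbit} contains the inequality
behind the convergence results. The five theorems are proved in Section~\ref{s:main}.

Unexplained notation is as in \cite{BC}. The letter $c$ denotes a positive
absolute constant that may change from one occurrence to the next.

\section{Motivation for the construction and the planar flow}\label{s:motiv}

As in Baillon's example for gradient flows \cite{Baillon78}, we want to hand the
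norm of the orbit from one coordinate to the next, with summable losses. In the
half-plane $y>0$, the system
\[
\xi'=-\xi,\qquad y'=\xi^2/y
\]
does this perfectly: its flow is nonexpansive, it preserves $\xi^2+y^2$, and
$\xi\to0$. Moving the pole from $0$ to $-\eta$ costs a loss of order $\eta$.
In return, $1/(y+\eta)$ can be approximated on $[0,1]$ by polynomials of degree
about $\eta^{-1/2}$. The thresholds arise from this trade between loss and degree.

We also need a variant that is a gradient flow. To treat both at once, assume in
this section and in Section~\ref{s:blocks} that $0<\eta\le1/100$, and that one of
the following holds:
\begin{itemize}
\item $a=0$, $\theta=1$, and $E$ is a nonzero real Hilbert space;
\item $a\ge1/\eta$ is an even integer, $\theta=a/(a+2)$, and $E=\RR$.
\end{itemize}
Set $K:=\eta^{-a-2}$ and
$H:=\{(\bv,y)\in E\times\RR\mid y\ge0,\ \|\bv\|^2+y^2\le1/4\}$, and define
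\begin{equation}
\boxed{W(\bv,y):=\Big(\frac{\|\bv\|}{y+\eta}\Big)^{a}
\Big(\bv,\,-\frac{\theta\|\bv\|^2}{y+\eta}\Big).}
\end{equation}
On $H$, we have $\|W\|\le\eta^{-a-1}\le K/2$.

\begin{lemma}\label{l:flow}
Let $0<r\le1/2$. The system
\[
\xi'=-\frac{\xi^{a+1}}{(y+\eta)^a},\qquad
y'=\frac{\theta\xi^{a+2}}{(y+\eta)^{a+1}},\qquad (\xi(0),y(0))=(r,0)
\]
has a solution on $\RR_+$ with $\xi>0$, $y\ge0$ and
$r-2\eta\le\sqrt{\xi^2+y^2}\le r$. For $t\ge\eta K$, we have $\xi(t)\le\eta$ and
$y(t)\ge r-3\eta$. For every unit vector $\bu\in E$, the curve $\bz=(\xi\bu,y)$
lies in $H$ and solves $\bz'=-W(\bz)$.
\end{lemma}
\begin{proof}
Along the solution, $\xi$ is positive and decreasing, $y$ is increasing, and
\[
\theta\xi^2+(y+\eta)^2=\theta r^2+\eta^2.
\]
Hence $\xi^2+y^2\le r^2$ and the solution is global. Moreover,
$\sqrt{\xi^2+y^2}+\eta\ge\sqrt\theta\,r\ge r-\eta$, since $(1-\theta)r\le\eta$.
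Because $y+\eta\le1$, we have $\xi'\le-\eta^{a+1}$ as long as $\xi\ge\eta$.
Thus $\xi(t)\le\eta$ for $t\ge\eta^{-a-1}=\eta K$. The other assertions follow at once.
\end{proof}

\section{Auxiliary results}\label{s:aux}

Let $C_d$ be the Chebyshev polynomial of degree $d$, so that
\begin{equation}\label{e:cheb}
(\forall\alpha\ge0)\quad
C_d(1+2\alpha)=\cosh(2d\arsinh\sqrt\alpha)\le e^{2d\sqrt\alpha}.
\end{equation}

\begin{fact}[Chebyshev, Bernstein]\label{f:cheb}
{\rm (See \cite[Chapter~4]{DL}.)}
Let $P$ be a real polynomial of degree at most $d$ with $|P|\le1$ on $[0,1]$.
Then $|P(-\alpha)|\le C_d(1+2\alpha)$ for $\alpha\ge0$, and $|P(\zeta)|\le(7R)^d$
for $R\ge1$ and complex $|\zeta|\le R$.
\end{fact}

\begin{lemma}\label{l:extra}
Suppose that $\varphi\colon[-1,1]\to\RR$ differs by at most $\delta$ from a real
polynomial of degree at most $d$, and that $|\varphi|\le\lambda$ on $[0,1]$. Then
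$|\varphi(-\alpha)|\le e^{2d\sqrt\alpha}(\lambda+2\delta)$ for $0\le\alpha\le1$.
\end{lemma}
\begin{proof}
The polynomial is bounded by $\lambda+\delta$ on $[0,1]$. Apply
Fact~\ref{f:cheb} and \eqref{e:cheb}.
\end{proof}

\begin{lemma}\label{l:approx}
Let $0<\eta\le1/100$, let $0<\delta<1$, and set $Q(y):=(y+\eta)^{-n}$ for an integer
$n\ge1$. There is a real polynomial $P$ of degree at most
$c\eta^{-1/2}(n\ln(1/\eta)+\ln(1/\delta))$ such that
$|P^{(i)}-Q^{(i)}|\le\delta$ on $[0,1]$ for $i=0,1,2$.
\end{lemma}
\begin{proof}
Set $d:=\lceil2\eta^{-1/2}\rceil$ and $S(y):=C_d(1-2y)/C_d(1+2\eta)$.
Then $S(-\eta)=1$, and $|S|\le1/4$ on $[0,1]$ by the identity in \eqref{e:cheb}.
With $N:=n+2$, the function
\[
P_0(y):=\Big(\frac{1-S(y)}{y+\eta}\Big)^N\sum_{j=0}^m\binom{N+j-1}{j}S(y)^j
\]
is a polynomial of degree at most $d(N+m)$. The sum is a section of the series of
$(1-S)^{-N}$, whose $j$th coefficient is at most $2^{N+j}$. Therefore
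$|P_0(y)-(y+\eta)^{-N}|\le(4/\eta)^N2^{-m}$ on $[0,1]$. Take the least $m$ with
$n(n+1)(4/\eta)^N2^{-m}\le\delta$, and define $P$ by $P''=n(n+1)P_0$,
$P'(0)=Q'(0)$ and $P(0)=Q(0)$.
\end{proof}

\section{Constructing the blocks}\label{s:blocks}

Let $0<\sigma\le1/K$, and set
\begin{equation}\label{e:D}
D:=\big\lceil c_0\,\eta^{-1/2}\ln(1/\sigma)\big\rceil,
\end{equation}
where $c_0$ is a sufficiently large absolute constant. A \emph{block} is an entire
self-mapping $V$ of $E\times\RR$ such that
\begin{equation}\label{e:block}
\boxed{\|V-W\|\le2\sigma\text{ on }H,\qquad
\|V(0,y)\|\le2\sigma y\text{ for }0\le y\le\tfrac12.}
\end{equation}
In particular, $V(0)=0$.

\subsection{A polynomial block}

\begin{proposition}\label{p:poly}
There is a polynomial block $V$ that is monotone and $4^D$-Lipschitz on the unit
ball, with $M_V(R)\le(2R)^D$ for $R\ge1$. It satisfies \eqref{e:block} even with
$\sigma$ in place of $2\sigma$. If $a>0$, then $V=\nabla F$ for a polynomial $F$ of
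degree at most $D$ with $F(0)=0$.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{l:approx} with $\delta=\sigma^4$ and $n=\max\{1,a/2\}$.
Since $n\ln(1/\eta)\le\ln K\le\ln(1/\sigma)$, the degree of $P$ is at most
$c\eta^{-1/2}\ln(1/\sigma)$. On $[0,1]$ and for $i,j\le2$, we have
$|Q^{(i)}|\le K^2\le\sigma^{-2}$, and hence
\begin{equation}\label{e:prod}
|P^{(i)}P^{(j)}-Q^{(i)}Q^{(j)}|\le3\sigma^2.
\end{equation}
Define
\[
u:=P'+P^2\quad\text{if }a=0,\qquad
u:=\frac2aP'^2-\frac2{a+2}PP''\quad\text{if }a>0.
\]
These expressions vanish when $P$ is replaced by $Q$, so $|u|\le6\sigma^2\le\sigma/2$
on $[0,1]$. Let $b$ be the polynomial with $b(0)=0$ and $b'=\sigma/4+u^2/\sigma$. Then
\begin{equation}\label{e:b}
b'\ge|u|\text{ on }\RR,\qquad 0\le b(y)\le\sigma y/2\text{ on }[0,1].
\end{equation}

\emph{Case 1:} $a=0$. Set $V(\bv,y):=(\bv,\,b(y)-\|\bv\|^2P(y))$. The quadratic form
of the derivative of $V$, evaluated at $(\dot\bv,\dot y)$, is
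\[
\|\dot\bv-\dot yP\bv\|^2+(b'-\|\bv\|^2u)\dot y^2.
\]
It is nonnegative when $\|\bv\|\le1$.

\emph{Case 2:} $a>0$. Set $F(\xi,y):=\xi^{a+2}P(y)^2/(a+2)+\int_0^yb$ and
$V:=\nabla F$. The Hessian form of $F$ at $(\dot\xi,\dot y)$ is
\[
(a+1)\xi^a\Big(P\dot\xi+\frac{2\xi P'\dot y}{a+1}\Big)^2
+\Big(\frac2a+\frac2{a+2}-\frac4{a+1}\Big)\xi^{a+2}P'^2\dot y^2
+(b'-\xi^{a+2}u)\dot y^2.
\]
All three terms are nonnegative when $|\xi|\le1$.

In both cases $V$ is monotone on the unit ball, and $V$ becomes $W$ when $(P,b)$ is
replaced by $(Q,0)$. Thus \eqref{e:prod} and \eqref{e:b} give
$\|V-W\|\le6\sigma^2+\sigma/2\le\sigma$ on $H$, while $V(0,y)=(0,b(y))$.
The polynomials $P,P',b$ have degree at most $c\eta^{-1/2}\ln(1/\sigma)$ and are
bounded by $2\sigma^{-2}$ on $[0,1]$; also $a+2\le\ln(1/\sigma)$.
For large $c_0$, this gives the bound on the degree of $F$ and, by
Fact~\ref{f:cheb}, the bound on $M_V$. By Cauchy's estimate, $M_V(2)\le4^D$ is a
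Lipschitz constant on the unit ball.
\end{proof}

\subsection{A block of exponential type}

\begin{proposition}\label{p:band}
Suppose that $a>0$, and set $\Lambda:=\exp(cD\ln^2D)$ with $c$ sufficiently large.
There is a block $V$ that is the gradient of a convex function on $\RR^2$, is
$\Lambda$-Lipschitz on $\RR^2$, and satisfies $M_V(R)\le\Lambda e^{3R}$.
\end{proposition}
\begin{proof}
Let $F$ be as in Proposition~\ref{p:poly}. By Cauchy's estimate, the absolute
values of its coefficients sum to at most $c^D$. We first cut $F$ off and then
restore convexity.

Write $\sinc\zeta:=(\sin\zeta)/\zeta$, recall that
$|\sinc\zeta|\le e^{|\operatorname{Im}\zeta|}\min\{1,1/|\zeta|\}$, and set
\[
\psi(\zeta):=1-\big(1-\sinc^D(\zeta/D^2)\big)^D,\qquad
F_1(\xi,y):=F(\xi,y)\psi(\xi)\psi(y).
\]
Expanding the outer power shows that
$|\zeta^j\psi(\zeta)|\le2^DD^{2D}e^{|\operatorname{Im}\zeta|}$ for $0\le j\le D$.
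Hence
\begin{equation}\label{e:F1}
(\forall\bz\in\mathbb C^2)\quad |F_1(\bz)|\le D^{cD}e^{2\|\operatorname{Im}\bz\|},
\end{equation}
and Cauchy's estimate gives $\|\nabla^2F_1\|\le\Gamma:=D^{cD}$ on $\RR^2$.
For complex $|\zeta|\le2$, we have $|1-\sinc(\zeta/D^2)|\le D^{-4}$ and so
$|1-\psi(\zeta)|\le D^{-D}$. Therefore, if $c_0$ is large,
\begin{equation}\label{e:close}
\|\nabla^2F_1-\nabla^2F\|\le(c/D)^D\le\sigma/10\quad\text{on the real unit disc}.
\end{equation}

Let $m\le cD\ln D$ be a positive integer with $4\Gamma(2/3)^m\le\sigma/10$.
Set $\chi(t):=1-\sinc(t/m)$ and $t_0:=1/\sqrt2$, and define $G$ by
\[
G(0)=G'(0)=0,\qquad G''(t)=\frac\sigma{10}+4\Gamma\Big(\frac{\chi(t)}{\chi(t_0)}\Big)^m.
\]
We have $t^2/7\le1-\sinc t\le t^2/6$ on $[-1,1]$; moreover, $\sinc$ decreases on
$[0,\pi]$ and is at most $1/\pi$ afterwards. It follows that
\[
G''\ge\tfrac\sigma{10}\text{ on }\RR,\qquad
G''(t)\le\tfrac\sigma5\text{ for }|t|\le\tfrac12,\qquad
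G''(t)\ge4\Gamma\text{ for }|t|\ge t_0,
\]
and that
\begin{equation}\label{e:G}
(\forall\zeta\in\mathbb C)\quad
|G''(\zeta)|\le1+4\Gamma(28m^2)^me^{|\operatorname{Im}\zeta|}.
\end{equation}
With $\bu_i:=(\cos(i\pi/4),\sin(i\pi/4))$, set
\[
F_2(\bz):=F_1(\bz)+\sum_{i=1}^4G(\scal{\bz}{\bu_i}),\qquad V:=\nabla F_2.
\]
The vectors $\bu_i$ form two orthonormal bases, so $\sum_i\bu_i\otimes\bu_i=2\Id$.
On the unit disc, $\nabla^2F_2$ is positive semidefinite by \eqref{e:close} and the
convexity of $F$ there. If $\|\bz\|\ge1$, then the two bases contain vectors $\bu$
and $\bu'$, respectively, whose inner products with $\bz$ have modulus at least $t_0$.
Since $\bu\otimes\bu+\bu'\otimes\bu'\succeq(1-t_0)\Id\succeq\frac14\Id$, we again
obtain $\nabla^2F_2(\bz)\succeq0$. Thus $F_2$ is convex.

Next, $\nabla F_2(0)=\nabla F(0)=0$, and $\|\nabla^2F_2-\nabla^2F\|\le\sigma$ on the
disc of radius $1/2$. Hence $\|V(\bz)-\nabla F(\bz)\|\le\sigma\|\bz\|$ on that disc,
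and \eqref{e:block} follows from Proposition~\ref{p:poly}. The Lipschitz and growth
bounds follow from \eqref{e:F1} and \eqref{e:G}.
\end{proof}

\section{The mapping and the sequence}\label{s:map}

\subsection{The parameters}

A polynomial block still exerts a small force after it has delivered the orbit to
the next coordinate. We can either start the next transfer soon, or rotate the
orbit out of the block's reach. For the second option, let $E_*$ be the complex
space $L^2([-1,1],(1-|s|)\,ds)$, regarded as a real Hilbert space, let $\be$ be the
constant function $1$, and let $U_t$ be multiplication by $e^{\mathrm its}$. Then
$(U_t)_{t\in\RR}$ is a group of isometries, with
\begin{equation}\label{e:fejer}
\|U_t-\Id\|\le|t|\quad\text{and}\quad\scal{U_t\be}{\be}=\sinc^2(t/2).
\end{equation}
When $E=\RR$, we put $\be:=1$ and $U_t:=\Id$ instead.

Fix $1<\gamma<4/3$. For $k\ge1$, set
\begin{equation}
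\boxed{\eta_k:=k^{-\gamma},\qquad K_k:=\eta_k^{-a_k-2},\qquad\sigma_k:=K_{k+1}^{-5}.}
\end{equation}
The exponents $a_k$, the space $E$, the blocks, positive integers $\ell_k$, and
linear operators $L_k$ on $E$ are chosen according to one of five settings, where
$\omega_k:=\eta_k/\ell_{k-1}$:
\begin{center}
\begin{tabular}{cccccc}
\toprule
setting&$a_k$&$E$&blocks from&$\ell_k$&$L_k$\\
\midrule
S1&$2\lceil k^\gamma\rceil$&$\RR$&Proposition~\ref{p:band}&$\prod_{j\le k}\lceil K_j^3\rceil$&$\Id$\\
S2&$0$&$E_*$&Proposition~\ref{p:poly}&$2^{2^k}$&$(1-3\omega_k^2)U_{\omega_k}$\\
S3&$0$&$\RR$&Proposition~\ref{p:poly}&$\prod_{j\le k}\lceil K_j^3\rceil$&$\Id$\\
S4&$0$&$E_*$&Proposition~\ref{p:poly}&see below&$U_{\omega_k}$\\
S5&$2\lceil k^\gamma\rceil$&$\RR$&Proposition~\ref{p:poly}&$\prod_{j\le k}\lceil K_j^3\rceil$&$\Id$\\
\bottomrule
\end{tabular}
\end{center}
For $k\ge100$, let $W_k$, $D_k$ and $V_k$ be the field, the number \eqref{e:D} and
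the block belonging to $(\eta_k,a_k,\sigma_k)$. Let $\Lambda_k\ge1$ be the Lipschitz
constant in the relevant proposition. Then
\begin{equation}\label{e:Dk}
D_k=O(k^{\gamma/2}\ln k)\text{ in S2--S4},\qquad
D_k=O(k^{3\gamma/2}\ln k)\text{ in S1 and S5}.
\end{equation}
For large $k$, we have $\ln\ell_k\ge k$ in S2 and S3, and $\ln\ell_k\ge k^2$ in S1
and S5. Since $\gamma<4/3$, both $\ln\Lambda_k$ and $\ln K_{k+1}$ are
$o(\ln\ell_k)$ in these four settings. Hence, for all large $k$,
\begin{equation}\label{e:ell}
\ell_k\ge K_k^3\ell_{k-1}\quad\text{and}\quad\ell_k\ge K_{k+1}^6\Lambda_k^2.
\end{equation}
In S4, we are given a function $\Phi\colon[1,\infty[\to[1,\infty[$ with
$\ln\Phi(R)/\ln R\to\infty$. For $k\ge100$, we choose $\ell_k$ recursively so large
that \eqref{e:ell} holds and that $(2R)^{D_k}\le\ell_k^{1/2}\Phi(R)$ for all $R\ge1$.

From now on, only indices $k\ge k_0$ are used. Here $k_0$ is so large that
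\eqref{e:ell} holds and that $\sum_{k\ge k_0}\eta_k$ is below a sufficiently small
absolute constant. With $w_k:=K_k/\ell_k$ and $\lambda_k:=w_k\Lambda_k$, we obtain
from \eqref{e:ell} that
\begin{equation}\label{e:small}
\lambda_k\le\sigma_k,\qquad\ell_k\lambda_k^2\le K_{k+1}^{-4},\qquad
w_k\le\eta_k\ell_k^{-1/2}.
\end{equation}

\subsection{The mapping}

Let $E_k$ be a copy of $E$, with distinguished unit vector $\be_k$. We work in
$\bX=\bigoplus_{k\ge k_0}E_k$. A general $\bX$ contains this space, and composing our
mapping with the orthogonal projection onto it preserves every property claimed below.
Let $\Pi_k$ be the orthogonal projection onto $E_k\oplus\RR\be_{k+1}$, and let $V_k$
and $W_k$ act on that subspace. Define
\begin{equation}\label{e:T}
\boxed{A_k:=(w_kV_k+16\lambda_k^2\Id)\Pi_k,\quad A:=\sum_kA_k,\quad
L:=\bigoplus_kL_k,\quad\bT:=L(\Id-A).}
\end{equation}

\begin{proposition}\label{p:growth}
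The mapping $\bT$ is entire, and
\begin{align*}
\text{in S1:}&\quad M_\bT(R)=O(e^{3R});\\
\text{in S2:}&\quad\ln M_\bT(R)=O(\ln R\,(\ln\ln R)^\nu)\quad\text{for }\nu>\gamma/2;\\
\text{in S3:}&\quad\ln M_\bT(R)=O((\ln R)^{1/(1-\nu)})\quad\text{for }\gamma/2<\nu<1;\\
\text{in S4:}&\quad M_\bT(R)=O(\Phi(R));\\
\text{in S5:}&\quad\ln M_\bT(R)=O((\ln R)^{2/(2-\nu)})\quad\text{for }3\gamma/2<\nu<2.
\end{align*}
\end{proposition}
\begin{proof}
Let $R\ge1$. We have $M_\bT(R)\le cR+\sum_kw_kM_{V_k}(R)$. In S1, the sum is at most
$e^{3R}\sum_k\lambda_k$. In the other settings, \eqref{e:small} bounds it by
\[
\sup_k\,\exp\big(D_ks-\tfrac12\ln\ell_k\big),\quad\text{where }s:=\ln(2R).
\]
This settles S4. In S2, S3 and S5, we have $D_k=O(k^\nu)$ by \eqref{e:Dk}. The
exponent is therefore positive only for $k=O(\ln s)$, $k=O(s^{1/(1-\nu)})$ and
$k=O(s^{1/(2-\nu)})$, respectively. Bounding it by $D_ks$ for these $k$ gives the
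stated estimates. The same bounds show that $\sum_kA_k$ converges uniformly on
bounded subsets of $\bX_{\mathbb C}$.
\end{proof}

\begin{proposition}\label{p:class}
In every setting, $\bT\in\cN$ and $\bB\cap\Fix\bT=\{0\}$. In S2 and S3, $\bT\in\cF$.
In S5, $\bT\in\cG$. In S1, $\bT$ is a proximal mapping and $\Fix\bT=\{0\}$.
\end{proposition}
\begin{proof}
Let $\bu,\bv\in\bB$; in S1, they may be arbitrary points of $\bX$. The blocks are
monotone and $16\lambda_k\le1$, so
\[
\scal{A_k\bu-A_k\bv}{\bu-\bv}\ge16\lambda_k^2\|\Pi_k(\bu-\bv)\|^2
\ge4\|A_k\bu-A_k\bv\|^2.
\]
The ranges of $A_j$ and $A_k$ are orthogonal when $|j-k|\ge2$. Therefore
\[
\|A\bu-A\bv\|^2\le2\sum_k\|A_k\bu-A_k\bv\|^2\le\tfrac12\scal{A\bu-A\bv}{\bu-\bv}.
\]
This means that $\Id-A=\frac34\Id+\frac14N_1$ with $N_1$ nonexpansive. As
$\|L\|\le1$, the mapping $\bT$ is nonexpansive. Since $A0=0$, we also get
$\|\bT\bu\|^2\le\|\bu\|^2-16\sum_k\lambda_k^2\|\Pi_k\bu\|^2$, so $\bT\bu=\bu$ if and
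only if $\bu=0$.

Except in S4, the operator $N_2:=4L-3\Id$ is nonexpansive. In S2 this holds because,
for $|t|\le\omega_k$,
\[
|4(1-3\omega_k^2)e^{\mathrm it}-3|^2\le(1-12\omega_k^2)^2+24(1-\cos t)\le1.
\]
Hence $2\bT-\Id=\frac18(\Id+3N_1+3N_2+N_2N_1)$ is nonexpansive, i.e., $\bT$ is firmly
nonexpansive. In S1 and S5, $\bT=\Id-A$ is a gradient. In S1 it is monotone and
nonexpansive on $\bX$, hence proximal by Moreau's theorem.
\end{proof}

\subsection{The sequence}

Set $r_{k_0}:=1/2$. Given $r_k$, let $(\xi_k,y_k)$ be the solution in
Lemma~\ref{l:flow} with parameters $(\eta_k,a_k,r_k)$, and set $r_{k+1}:=y_k(K_k)$.
Then $r_k-3\eta_k\le r_{k+1}\le r_k$, so $r_k-3\eta_k\ge0.49$ by the choice of $k_0$.
Define
\begin{equation}
\boxed{\bp_{k,i}:=\xi_k(iw_k)\,U_{i\omega_k}\be_k+y_k(iw_k)\,\be_{k+1}
\qquad(0\le i\le\ell_k).}
\end{equation}
We call $\bp_{k,0},\dots,\bp_{k,\ell_k-1}$ \emph{stage} $k$, and we list the stages
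consecutively as $(\bp_n)_{n\ge1}$. By Lemma~\ref{l:flow},
$0.49\le\|\bp_n\|\le1/2$ and $\|\bp_{k,\ell_k}-\bp_{k+1,0}\|\le\eta_k$.
Our starting point is $\bx_1:=\bp_1=\frac12\be_{k_0}$.

\begin{lemma}\label{l:shadow}
For every $n\ge1$, we have $\|\bx_n-\bp_n\|\le0.01$.
\end{lemma}
\begin{proof}
Fix $k$ and $0\le i<\ell_k$, and write $\bp:=\bp_{k,i}$. The curve
\[
\bz(t):=\xi_k(iw_k+t)U_{i\omega_k}\be_k+y_k(iw_k+t)\be_{k+1}
\]
starts at $\bp$, stays in $H$, and solves $\bz'=-W_k(\bz)$. Let $\widetilde U$ act as
$U_{\omega_k}$ on $E_k$ and as the identity on $E_k^\perp$. Then
$\bp_{k,i+1}=\widetilde U\bz(w_k)$. Since $A_j\bp=0$ for $|j-k|\ge2$,
\[
\|\bT\bp-\bp_{k,i+1}\|\le\|\bp-A_k\bp-\bz(w_k)\|+\|A_{k+1}\bp\|+\|A_{k-1}\bp\|
+\|(L-\widetilde U)\bz(w_k)\|,
\]
where $A_{k_0-1}:=0$. We show that each of the four terms, summed over $i$, is at most
$c\eta_k$. We use \eqref{e:block}, \eqref{e:ell}, \eqref{e:small} and $1/K_k\le\eta_k$.

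\emph{First term.} For $0\le t\le w_k$, we have $\|\bz(t)-\bp\|\le K_kw_k$, and thus
$\|W_k(\bz(t))-V_k(\bp)\|\le2\sigma_k+K_k\lambda_k$. The sum is at most
\[
\ell_kw_k(2\sigma_k+K_k\lambda_k)+16\ell_k\lambda_k^2\le c/K_k.
\]

\emph{Second term.} Since $\Pi_{k+1}\bp\in H$ and $\|V_{k+1}\|\le K_{k+1}$ on $H$, the
sum is at most $\ell_k(w_{k+1}K_{k+1}+16\lambda_{k+1}^2)\le c/K_{k+1}$.

\emph{Third term.} Let $k>k_0$. Then $\Pi_{k-1}\bp=t_i\be_k$, where
$t_i:=\scal{\bp_{k,i}}{\be_k}\in[0,\frac12]$. If $E=\RR$, then
$\sum_it_i\le\ell_k\le2K_k^3\ell_{k-1}$. If $E=E_*$, then \eqref{e:fejer} gives
\[
\sum_it_i\le1+\sum_{i\ge1}\min\{1,4/(i\omega_k)^2\}\le5/\omega_k\le5K_k^3\ell_{k-1}.
\]
In both cases, the sum is at most
$5K_k^3\ell_{k-1}(2w_{k-1}\sigma_{k-1}+16\lambda_{k-1}^2)\le c/K_k$.

\emph{Fourth term.} It vanishes if $E=\RR$. Otherwise, the component in $E_{k+1}$
contributes at most $2\ell_k\omega_{k+1}=2\eta_{k+1}$. The component in $E_k$ vanishes
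in S4. In S2 it contributes at most $3\ell_k\omega_k^2=3\eta_k^2$, because
$\ell_k=\ell_{k-1}^2$.

Including the jumps between stages, we obtain
$\sum_n\|\bT\bp_n-\bp_{n+1}\|\le c\sum_k\eta_k\le0.01$. Nonexpansiveness gives
$\|\bx_{n+1}-\bp_{n+1}\|\le\|\bx_n-\bp_n\|+\|\bT\bp_n-\bp_{n+1}\|$, and the lemma follows.
\end{proof}

\begin{proposition}\label{p:means}
In every setting, $\by_n\rightharpoonup0$ and $\varlimsup\|\by_n\|\ge0.48$.
In S1, S3 and S5, moreover, $\inf_n\|\by_n\|\ge\frac14=\frac12\|\bx_1\|$.
\end{proposition}
\begin{proof}
Weak convergence follows from Fact~\ref{f:classic} and Proposition~\ref{p:class}.
By \eqref{e:ell}, the stages before stage $k$ contain at most $2\ell_k/K_k^3$ points.
These points are orthogonal to $\be_{k+1}$. In stage $k$, the number
$\scal{\bp_{k,i}}{\be_{k+1}}$ is nonnegative, and it is at least $0.49$ for
$i\ge\eta_k\ell_k$. Averaging up to the end of stage $k$ and using
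Lemma~\ref{l:shadow}, we get $\varlimsup\|\by_n\|\ge0.48$.

Now let $E=\RR$, so that all $\bp_j$ have nonnegative coordinates. Suppose that
$\bp_n$ belongs to stage $k$, and set $\bu:=\be_{k-1}+\be_k+\be_{k+1}$, with
$\be_{k_0-1}:=0$. At least $0.99n$ of the points $\bp_1,\dots,\bp_n$ belong to stage
$k-1$ or stage $k$, and for these $\scal{\bp_j}{\bu}\ge\|\bp_j\|\ge0.49$. Hence
$\|\by_n\|\ge0.99\cdot0.49/\sqrt3-0.01>1/4$.
\end{proof}

\section{An inequality along arbitrary orbits}\label{s:orbit}

We now leave the examples, and let $\bT\in\cN$ and $\bx_1\in\bB$ be arbitrary.
For $\bu,\bv\in\bB$ and $j\ge1$, set
\begin{equation}
\boxed{\Delta(\bu,\bv):=\|\bu-\bv\|^2-\|\bT\bu-\bT\bv\|^2,\qquad
\eps_j:=\|\bx_j\|-\|\bx_{j+1}\|+j^{-2}.}
\end{equation}
These numbers are nonnegative, and $\sum_j\eps_j\le3$. Let $d_n$ be the least integer
$d\ge1$ such that $M_\bT(R)\le R^d/n^2$ for some $R\ge2$. The sequence $(d_n)$ is
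nondecreasing. By Cauchy's estimate for the Taylor coefficients, for all $\bu,\bv\in\bB$,
\begin{equation}\label{e:taylor}
s\mapsto\scal{\bT(s\bu)}{\bv}\text{ is within $n^{-2}$ of a polynomial of degree
$\le d_n$ on }[-1,1].
\end{equation}
If $\bT$ is a polynomial, then $(d_n)$ is bounded. Taking $R=n$ and
$\ln R=(\ln n)^{1/p}$, respectively, we also find that, for $p>1$,
\begin{align}
\ln M_\bT(R)=O\big(\ln R\,\sqrt{\ln\ln R}\,\big)
&\ \Rightarrow\ d_n=O\big(\sqrt{\ln\ln n}\,\big),\label{e:dq}\\
\ln M_\bT(R)=O((\ln R)^p)&\ \Rightarrow\ d_n=O((\ln n)^{1-1/p}).\label{e:dp}
\end{align}

\begin{lemma}\label{l:quad}
Let $\bu,\bv\in\bB$ and $0<\alpha,\beta\le1$. Then
\[
\Delta(\bu,\bv)\le\frac2\beta\Delta(\bu,-\alpha\bu)+\frac2\alpha\Delta(\bv,-\beta\bv).
\]
\end{lemma}
\begin{proof}
If $s_1+s_2=t_1+t_2=1$, then any four vectors satisfy
\[
\sum_{i,j=1}^2s_it_j\|\bu_i-\bv_j\|^2=s_1s_2\|\bu_1-\bu_2\|^2+t_1t_2\|\bv_1-\bv_2\|^2
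+\Big\|\sum_is_i\bu_i-\sum_jt_j\bv_j\Big\|^2.
\]
Take $(\bu_1,\bu_2,\bv_1,\bv_2)=(\bu,-\alpha\bu,\bv,-\beta\bv)$,
$s_1=\alpha/(1+\alpha)$ and $t_1=\beta/(1+\beta)$, so that the last term vanishes.
Subtracting the same identity for the four images under $\bT$, and using
$\Delta\ge0$, we obtain
$s_1t_1\Delta(\bu,\bv)\le s_1\Delta(\bu,-\alpha\bu)+t_1\Delta(\bv,-\beta\bv)$.
Finally, $s_1\ge\alpha/2$ and $t_1\ge\beta/2$.
\end{proof}

\begin{lemma}\label{l:key}
Let $j,m\ge1$, let $d\ge\max\{d_j,d_m\}$ be an integer, and let $h>0$. Then
\[
\Delta(\bx_j,\bx_m)\le c\Big(1+\frac{d^2}{h^2}\Big)\eps_j+c\,d^2e^{2h}\eps_m.
\]
\end{lemma}
\begin{proof}
Choose a unit vector $\bv$ with $\scal{\bT\bx_j}{\bv}=\|\bT\bx_j\|$, and set
$\varphi(s):=s\|\bx_j\|-\scal{\bT(s\bx_j)}{\bv}$. Since $\bT$ is nonexpansive on
$\bB$, this function is nondecreasing on $[-1,1]$. Also $\varphi(0)=0$ and
$\varphi(1)=\|\bx_j\|-\|\bx_{j+1}\|$. For $0<\alpha\le1$, Lemma~\ref{l:extra} and
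\eqref{e:taylor} therefore give $|\varphi(-\alpha)|\le2e^{2d\sqrt\alpha}\eps_j$. Because
\[
(1+\alpha)\|\bx_j\|-\|\bT\bx_j-\bT(-\alpha\bx_j)\|\le\varphi(1)-\varphi(-\alpha),
\]
we deduce that $\Delta(\bx_j,-\alpha\bx_j)\le12e^{2d\sqrt\alpha}\eps_j$. The same
holds with $m$ in place of $j$. Now apply Lemma~\ref{l:quad} with $\alpha=d^{-2}$ and
$\beta=\min\{1,h^2/d^2\}$.
\end{proof}

\section{Main results}\label{s:main}

In the statements below, $\xb$ is the weak limit from Fact~\ref{f:classic}.

\subsection{A proximal mapping of exponential type}

\begin{theorem}[optimal regularity on the whole space]\label{t:1}
The following hold.
\begin{enumerate}
\item For every $\tau>0$, there are an entire proximal mapping $\bT\colon\bX\to\bX$
and a point $\bx_1\neq0$ such that
\[
M_\bT(R)=O(e^{\tau R}),\qquad\Fix\bT=\{0\},\qquad\by_n\rightharpoonup0,\qquad
\inf_{n\ge1}\|\by_n\|\ge\tfrac12\|\bx_1\|.
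\]
\item Let $\bT\colon\bX\to\bX$ be entire and nonexpansive, with a fixed point.
If $M_\bT(R)=O(e^{\tau R})$ for every $\tau>0$, then $\bT$ is affine, and
$\by_n\to\xb$ for every starting point.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): For $\tau=3$, apply Propositions~\ref{p:growth}, \ref{p:class} and \ref{p:means}
in setting S1. In general, replace $\bT$ by $\bu\mapsto(3/\tau)\bT(\tau\bu/3)$ and
$\bx_1$ by $(3/\tau)\bx_1$.

(ii): For $\bu,\bv,\bz\in\bX$, the derivative of
$s\mapsto\scal{\bT(\bu+s\bv)}{\bz}$ is bounded on $\RR$ and extends to an entire
function of exponential type zero. Such a function is constant
\cite[Chapter~6]{Boas}. Hence $\bT$ is affine, and Fact~\ref{f:classic} applies after
a translation.
\end{proof}

\subsection{Ces\`aro means that must converge strongly}

\begin{theorem}[the threshold for firmly nonexpansive mappings]\label{t:2}
The following hold.
\begin{enumerate}
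\item If $\bT\in\cF$ and $\ln M_\bT(R)=O(\ln R\,\sqrt{\ln\ln R}\,)$, then
$\bx_n\to\xb$ and $\by_n\to\xb$ for every $\bx_1\in\bB$.
\item For every $q>1/2$, there are $\bT\in\cF$ and $\bx_1\in\bB$ such that
$\ln M_\bT(R)=O(\ln R\,(\ln\ln R)^q)$, $\bB\cap\Fix\bT=\{0\}$, and
$\varlimsup\|\by_n\|>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): For $l\ge1$, set $N:=2^{6^l}$ and $d:=d_{N^6}$; then $d^2=O(l)$ by \eqref{e:dq}.
The intervals $[N,N^6[$ are pairwise disjoint and $(\eps_j)$ is summable, whereas
$\sum_l1/l=\infty$. Hence, along a subsequence of the indices $l$,
\begin{equation}\label{e:quiet}
d^2\sum_{N\le j<N^6}\eps_j\to0.
\end{equation}
By averaging over $N^2<k\le2N^2$, we find such a $k$ with
$\sum_{j=1}^N\eps_{j+k}\le3/N$. Fix $n$, and let $N>n$. Then
\[
\|\bx_n-\bx_{n+k}\|^2=\sum_{j=n}^{N^5-1}\Delta(\bx_j,\bx_{j+k})
+\|\bx_{N^5}-\bx_{N^5+k}\|^2.
\]
The numbers $\|\bx_j-\bx_{j+1}\|^2$ are nonincreasing, and their sum is at most $1$ by
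firm nonexpansiveness. So they are at most $1/j$, and the last term above is at most
$k^2/N^5\le4/N$. All indices involved are less than $N^6$. Lemma~\ref{l:key}, with
$h=d$ for $j<N$ and $h=1$ for $j\ge N$, now yields
\[
\|\bx_n-\bx_{n+k}\|^2\le c\sum_{j\ge n}\eps_j+\frac{cd^2e^{2d}}N
+cd^2\sum_{N\le j<N^6}\eps_j+\frac4N.
\]
Along the subsequence in \eqref{e:quiet}, the last three terms tend to $0$ and
$\bx_{n+k}\rightharpoonup\xb$. Therefore $\|\bx_n-\xb\|^2\le c\sum_{j\ge n}\eps_j$,
and this tends to $0$ as $n\to\infty$.

(ii): Apply Propositions~\ref{p:growth}, \ref{p:class} and \ref{p:means} in setting S2,
with $\gamma<2q$.
\end{proof}

\subsection{Ces\`aro means that cannot stay away from their weak limit}

The next lemma does not need firm nonexpansiveness.

\begin{lemma}\label{l:cesaro}
Let $\bT\in\cN$, and set $\mu_N:=\sum_{j\le N}\eps_j/(1+\ln(N/j))^2$. Then
$\mu_N\to0$ and $\sum_l\mu_{2^l}<\infty$. For each fixed $n$, as $N\to\infty$,
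\[
\|\by_N-\xb\|^2\le c\sum_{j\ge n}\eps_j+c\,d_N^2\mu_N+o(1).
\]
\end{lemma}
\begin{proof}
The first two claims follow from $\sum_j\eps_j<\infty$, by dominated convergence and
by interchanging the sums. For the third, we start from
\begin{equation}\label{e:var}
\|\by_N-\xb\|^2=\frac1N\sum_{i=1}^N\|\bx_i-\xb\|^2
-\frac1{N^2}\sum_{k=1}^{N-1}\sum_{i=1}^{N-k}\|\bx_i-\bx_{i+k}\|^2.
\end{equation}
The sequence $(\|\bx_i-\xb\|)$ decreases to some $\rho$, so the first term tends to
$\rho^2$. Put $s_k:=\scal{\bx_n-\xb}{\bx_{n+k}-\xb}$; then
$\|\bx_n-\bx_{n+k}\|^2\ge2\rho^2-2s_k$. For $1\le i\le N-k$, it follows that
\[
\|\bx_i-\bx_{i+k}\|^2\ge2\rho^2-2s_k-\sum_{n\le j\le N-k}\Delta(\bx_j,\bx_{j+k}),
\]
by nonexpansiveness if $i\le n$ and by telescoping if $i>n$. By Fact~\ref{f:classic},
$s_1+\dots+s_m=o(m)$, and so $\sum_{k<N}(N-k)s_k=o(N^2)$. Thus \eqref{e:var} gives
\[
\|\by_N-\xb\|^2\le o(1)+\frac1N\sum_{n\le j<m\le N}\Delta(\bx_j,\bx_m).
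\]
Lemma~\ref{l:key}, with $d=d_N$ and $h=\frac14(1+\ln(N/j))$, shows that
\[
\Delta(\bx_j,\bx_m)\le c\eps_j+\frac{c\,d_N^2\eps_j}{(1+\ln(N/j))^2}
+c\,d_N^2\sqrt{N/j}\;\eps_m.
\]
It remains to sum, noting that
$\frac1N\sum_{j<m}\sqrt{N/j}\le2\sqrt{m/N}\le c/(1+\ln(N/m))^2$.
\end{proof}

\begin{theorem}[the threshold for staying away]\label{t:3}
The following hold.
\begin{enumerate}
\item If $\bT\in\cN$ and $\ln M_\bT(R)=O((\ln R)^2)$, then
$\varliminf\|\by_n-\xb\|=0$ for every $\bx_1\in\bB$.
\item For every $p>2$, there are $\bT\in\cF$ and $\bx_1\in\bB$ such that
$\ln M_\bT(R)=O((\ln R)^p)$, $\bB\cap\Fix\bT=\{0\}$, and
$\inf_n\|\by_n\|\ge\frac12\|\bx_1\|>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): By \eqref{e:dp}, $d_{2^l}^2=O(l)$. As $\sum_l\mu_{2^l}<\infty$, we have
$\varliminf_Nd_N^2\mu_N=0$. Lemma~\ref{l:cesaro} gives
$\varliminf_N\|\by_N-\xb\|^2\le c\sum_{j\ge n}\eps_j$ for every $n$.

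(ii): Apply Propositions~\ref{p:growth}, \ref{p:class} and \ref{p:means} in setting S3,
with $\nu=1-1/p$ and $\gamma<2\nu$.
\end{proof}

\begin{remark}[oscillation is forced]
Under the bound of Theorem~\ref{t:3}(i), means that do not converge strongly must
oscillate as in the second part of Example~\ref{ex:BT}. In particular, the examples
in Theorem~\ref{t:2}(ii) satisfy $0=\varliminf\|\by_n\|<\varlimsup\|\by_n\|$. The two
kinds of failure found in \cite{BT1} thus set in at different growth rates.
\end{remark}

\begin{theorem}[von Neumann's theorem for polynomials]\label{t:4}
The following hold.
\begin{enumerate}
\item If $\bT\in\cN$ is a polynomial, then $\by_n\to\xb$ for every $\bx_1\in\bB$.
\item Let $\Phi\colon[1,\infty[\to[1,\infty[$ satisfy $\ln\Phi(R)/\ln R\to\infty$.
There are $\bT\in\cN$ and $\bx_1\in\bB$ such that $M_\bT(R)=O(\Phi(R))$,
$\bB\cap\Fix\bT=\{0\}$, and $\varlimsup\|\by_n\|>0$.
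\end{enumerate}
\end{theorem}
\begin{proof}
(i): Here $(d_N)$ is bounded. Let $N\to\infty$ and then $n\to\infty$ in
Lemma~\ref{l:cesaro}.

(ii): Apply Propositions~\ref{p:growth}, \ref{p:class} and \ref{p:means} in setting S4.
\end{proof}

\subsection{Gradient mappings}

\begin{theorem}[the threshold for gradient mappings]\label{t:5}
The following hold.
\begin{enumerate}
\item If $\bT\in\cG$ and $\ln M_\bT(R)=O((\ln R)^4)$, then $\bx_n\to\xb$ and
$\by_n\to\xb$ for every $\bx_1\in\bB$.
\item For every $p>4$, there are $\bT\in\cG$ and $\bx_1\in\bB$ such that
$\ln M_\bT(R)=O((\ln R)^p)$, $\bB\cap\Fix\bT=\{0\}$, and
$\inf_n\|\by_n\|\ge\frac12\|\bx_1\|>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i): Write $\bT=\Id-\nabla f$ with $f(0)=0$, and set
$\bg_j:=\nabla f(\bx_j)=\bx_j-\bx_{j+1}$. On $\bB$, the mapping $\nabla f$ is firmly
nonexpansive, so $f$ is convex and nonnegative there. Moreover,
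\[
f(\bx_j)\le\scal{\bg_j}{\bx_j}\le\|\bx_j\|^2-\|\bx_{j+1}\|^2\le2\eps_j,\qquad
f(\bx_{j+1})\le f(\bx_j)-\tfrac12\|\bg_j\|^2.
\]
These inequalities imply the standard estimates $f(\bx_N)\le6/N$ and
$\sum_jj\|\bg_j\|^2<\infty$; compare \cite[Theorem~3.1]{BT2}.

For $l\ge1$, set $N:=2^l$, $J:=2^{l-\lceil\sqrt l\,\rceil}$ and $d:=d_N+1$. By
\eqref{e:dp}, $d^2=O(l^{3/2})$. We claim that
\[
\kappa_l:=l^{3/2}\sum_{j<J}\frac{\eps_j}{\ln^2(N/j)}
+l^{1/2}\sum_{J\le j<N}j\|\bg_j\|^2
\quad\text{satisfies}\quad\sum_l\frac{\kappa_l}l<\infty.
\]
Indeed, fix $j$ and put $i:=\log_2j$. The first sum contains $j$ only if $t:=l-i$
exceeds $\max\{1,\sqrt i\}$. The total coefficient of $\eps_j$ in $\sum_l\kappa_l/l$
is therefore at most $c\sum_t(\sqrt i+\sqrt t)/t^2\le c$. The second sum contains $j$
only if $i<l\le i+\sqrt l+1$. There are at most $c\sqrt{i+1}$ such $l$, each at least
$(i+1)/2$, so the total coefficient of $j\|\bg_j\|^2$ is also at most $c$. This proves
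the claim.

Pass to a subsequence along which $\kappa_l\to0$. By Cauchy--Schwarz,
\[
\|\bx_N-\bx_J\|^2\le\Big(\sum_{J\le j<N}\frac1j\Big)\sum_{J\le j<N}j\|\bg_j\|^2
\le c\kappa_l\to0.
\]
Hence $\scal{\bx_J}{\bx_N}\to r^2$, where $r:=\lim_j\|\bx_j\|$.

Integrating \eqref{e:taylor} shows that $s\mapsto f(s\bx_N)$ is within $N^{-2}$ of a
polynomial of degree at most $d$ on $[-1,1]$. On $[0,1]$, this function lies between
$0$ and $6/N$. For $0<\alpha\le1$, Lemma~\ref{l:extra} gives
$f(-\alpha\bx_N)\le8e^{2d\sqrt\alpha}/N$, and convexity yields
\[
\alpha\scal{\bx_{j+1}-\bx_j}{\bx_N}
\le f(-\alpha\bx_N)-f(\bx_j)+\scal{\bg_j}{\bx_j}
\le8e^{2d\sqrt\alpha}/N+2\eps_j.
\]
Fix $n$. For $n\le j<J$, choose $\sqrt\alpha=\min\{1,\ln(N/j)/(4d)\}$, so that
$e^{2d\sqrt\alpha}\le\sqrt{N/j}$ and $1/\alpha\le1+16d^2/\ln^2(N/j)\le cd^2$.
Dividing by $\alpha$ and summing over $j$, we obtain
\[
\scal{\bx_J-\bx_n}{\bx_N}\le cd^2\sqrt{J/N}+O(\kappa_l)+2\sum_{j\ge n}\eps_j.
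\]
Along our subsequence, the first two terms on the right tend to $0$ and
$\bx_N\rightharpoonup\xb$. Thus $r^2-\scal{\bx_n}{\xb}\le2\sum_{j\ge n}\eps_j$.
Letting $n\to\infty$ gives $r\le\|\xb\|$, and so the weak convergence of $(\bx_n)$ is
strong.

(ii): Apply Propositions~\ref{p:growth}, \ref{p:class} and \ref{p:means} in setting S5,
with $\nu=2-2/p$ and $\gamma<2\nu/3$.
\end{proof}

\begin{remark}[historical comments]
The proofs build on several earlier ideas.
\begin{enumerate}
\item Chaining planar systems with rapidly decreasing weights goes back to Baillon
\cite{Baillon78}, whose example also underlies G\"uler's \cite{Guler}. What is added
here is the construction of monotone blocks of controlled degree or type, and the
rotation that permits long gaps between their time scales.
\item The polynomial $S$ in Lemma~\ref{l:approx} is the residual polynomial of the
classical Chebyshev iteration, and \eqref{e:fejer} is Fej\'er's kernel.
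\item For bounded $(d_n)$, Lemma~\ref{l:key} is a version, along the orbit, of the
condition of Br\'ezis and Browder \cite{BB}; the point of Theorem~\ref{t:4}(i) is that
polynomials satisfy it automatically. Testing the gradient inequality at a reflected
later iterate, as in Theorem~\ref{t:5}(i), is Bruck's device for even functions
\cite{Bruck}.
\end{enumerate}
\end{remark}

\begin{thebibliography}{99}

\bibitem{Baillon75}
J.B.\ Baillon: Un th\'eor\`eme de type ergodique pour les contractions non lin\'eaires
dans un espace de Hilbert, \emph{C.\ R.\ Acad.\ Sci.\ Paris}~280 (1975), 1511--1514.

\bibitem{Baillon76}
J.B.\ Baillon: Quelques propri\'et\'es de convergence asymptotique pour les
contractions impaires, \emph{C.\ R.\ Acad.\ Sci.\ Paris}~283 (1976), 587--590.

\bibitem{Baillon78}
J.B.\ Baillon: Un exemple concernant le comportement asymptotique de la solution du
probl\`eme $du/dt+\partial\varphi(u)\ni0$, \emph{Journal of Functional Analysis}~28
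(1978), 369--376.

\bibitem{BC}
H.H.\ Bauschke and P.L.\ Combettes: \emph{Convex Analysis and Monotone Operator Theory
in Hilbert Spaces}, 2nd edition, Springer, 2017.

\bibitem{BT1}
H.H.\ Bauschke and T.T.\ Tung: Ces\`aro means of firmly nonexpansive iterates need not
converge strongly, \emph{Journal of Fixed Point Theory and Applications}~29 (2027),
article~1; arXiv:2605.25491 (2026).

\bibitem{BT2}
H.H.\ Bauschke and T.T.\ Tung: A family of alternating projection examples whose
Ces\`aro means fail to converge strongly, arXiv:2611.14829 (2026).

\bibitem{BT3}
H.H.\ Bauschke and T.T.\ Tung: FISTA converges only weakly, arXiv:2612.10287 (2026).

\bibitem{Boas}
R.P.\ Boas: \emph{Entire Functions}, Academic Press, 1954.

\bibitem{BB}
H.\ Br\'ezis and F.E.\ Browder: Nonlinear ergodic theorems, \emph{Bulletin of the
American Mathematical Society}~82 (1976), 959--961.

\bibitem{Bruck}
R.E.\ Bruck: Asymptotic convergence of nonlinear contraction semigroups in Hilbert
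space, \emph{Journal of Functional Analysis}~18 (1975), 15--26.

\bibitem{BLW}
M.N.\ B\`ui, H.\ Luo, and X.\ Wang: The Douglas--Rachford algorithm for normal cones
converges only weakly, arXiv:2610.26147 (2026).

\bibitem{DL}
R.A.\ DeVore and G.G.\ Lorentz: \emph{Constructive Approximation}, Springer, 1993.

\bibitem{GL}
A.\ Genel and J.\ Lindenstrauss: An example concerning fixed points, \emph{Israel
Journal of Mathematics}~22 (1975), 81--86.

\bibitem{Guler}
O.\ G\"uler: On the convergence of the proximal point algorithm for convex
minimization, \emph{SIAM Journal on Control and Optimization}~29 (1991), 403--419.

\bibitem{Hundal}
H.S.\ Hundal: An alternating projection that does not converge in norm,
\emph{Nonlinear Analysis}~57 (2004), 35--61.

\bibitem{KL}
U.\ Krengel and M.\ Lin: Order preserving nonexpansive operators in $L_1$,
\emph{Israel Journal of Mathematics}~58 (1987), 170--192.

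\bibitem{Moreau}
J.-J.\ Moreau: Proximit\'e et dualit\'e dans un espace hilbertien, \emph{Bulletin de
la Soci\'et\'e Math\'ematique de France}~93 (1965), 273--299.

\bibitem{vN}
J.\ von Neumann: Proof of the quasi-ergodic hypothesis, \emph{Proceedings of the
National Academy of Sciences}~18 (1932), 70--82.

\bibitem{Opial}
Z.\ Opial: Weak convergence of the sequence of successive approximations for
nonexpansive mappings, \emph{Bulletin of the American Mathematical Society}~73 (1967),
591--597.

\end{thebibliography}
\end{document}
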